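\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intt}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Nonlinear Cone Separation and the Fundamental Theorem of Asset Pricing under Nonconvex Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strict separation of a nonconvex cone from an ordering cone is usually proved under compactness assumptions. In this paper, we prove it without such assumptions for the cones of arbitrage theory. The market consists of finitely many semimartingales on a finite time interval. Portfolios are restricted to a predictable closed cone, which need not be convex and whose sum with the space of null portfolios is assumed to be closed. We show that there is no free lunch with vanishing risk if and only if a strongly monotone spectral function strictly separates the superhedgeable claims from the positive cone of $L^\infty$. Equivalently, one weakly compact convex set of equivalent probability measures contains a supermartingale measure for each admissible strategy. In that case the cone of superhedgeable claims is Mackey closed, and a max-min duality holds for bounded claims. For convex constraints, we recover the separating measure of Delbaen, Schachermayer and Kabanov. Moreover, we prove that the separating cone can be chosen of Bishop-Phelps type in finite discrete time, and that this is impossible in a Brownian market with two assets.
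\end{abstract}

\section{Introduction}\label{sec:intro}

Scalarization in nonconvex vector optimization rests on the following separation problem. Given an ordering cone $K$ in a real topological-linear space $Y$ and a cone $A$ with $(\cl A)\cap K=\{0\}$, one looks for a convex cone $D$ such that
\begin{equation}\label{eq:sep}
K\setminus\{0\}\subseteq\intt D\qquad\text{and}\qquad A\cap D=\{0\}.
\end{equation}
Henig \cite{Henig} treated the finite-dimensional case. Separation by Bishop-Phelps cones in normed spaces was introduced by Kasimbeyli \cite{Kas} and developed in \cite{GGMT,GKT2}. G\"unther, Khazayel, Strugariu and Tammer \cite{GKST}, building on \cite{GKT1}, carried the method over to topological-linear spaces, and they name arbitrage theory as one reason for doing so. Their strict separation results need the closed convex hull of a base of one of the two cones to be compact.

The central instance of the problem in arbitrage theory has no such compactness. There, $Y=L^\infty$, $K=L^\infty_+$, and $A$ consists of the claims that can be superhedged at zero cost. The condition $(\cl A)\cap K=\{0\}$, with the norm closure, is called \emph{no free lunch with vanishing risk} (NFLVR). By the \textbf{fundamental theorem of asset pricing} of Delbaen and Schachermayer \cite{DS94,DS98}, it implies that $A$ and $K$ are separated by an equivalent probability measure. Kabanov's version \cite{Kab} covers convex cone constraints; see also \cite{CT,KK}. However, simple trading rules, such as holding at most $k$ of $d$ assets at a time, lead to nonconvex cones. A separating measure may then fail to exist, even in one period.

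In this paper, we prove a \textbf{fundamental theorem of asset pricing for nonconvex cone constraints}. The price process is an arbitrary $\R^d$-valued semimartingale on $[0,T]$. The constraint is a predictable closed cone that remains closed after adding the null portfolios (condition (CL) below). Our main result, Theorem~\ref{th:main}, states that NFLVR holds if and only if there is a strictly positive, nonincreasing probability density $\zeta$ on $(0,1)$ with
\[
\int_0^1 q_{X_T}(s)\,\zeta(s)\,ds<0\qquad\text{for every nonzero admissible terminal gain }X_T,
\]
where $q_{X_T}$ is the quantile function. This gives \eqref{eq:sep} in the Mackey topology, whose dual space $L^1$ contains only countably additive measures. In dual terms, one weakly compact convex set of equivalent probability measures contains a supermartingale measure for each strategy. That a single strategy has such a measure follows from the convex theory. The substance of the theorem is the uniformity over all strategies. Under NFLVR and (CL), we also show that $A$ is Mackey closed and derive a duality formula for superhedging prices (Theorem~\ref{th:dual}).

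We then ask whether the Bishop-Phelps type cones of \cite{GKST} suffice. In finite discrete time they do, already under (CL) and absence of arbitrage (Theorem~\ref{th:discrete}). This is a nonconvex counterpart of the theorem of Dalang, Morton and Willinger \cite{DMW}. In continuous time they can fail for every seminorm (Theorem~\ref{th:brownian}).

Nonconvex markets have been studied before with other aims. \v{S}iki\'c \cite{Sikic} treats superhedging and utility maximization in discrete time, and Gerhold and Kr\"uhner \cite{GK} treat integer constraints. Czichowsky and Schweizer \cite{CS} study closedness of constrained stochastic integrals, and (CL) is their condition. Peng \cite{Peng}, Bender and Kohlmann \cite{BK}, and Heyne, Kupper and Mainberger \cite{HKM} construct minimal supersolutions without convexity in Brownian filtrations. Sublinear pricing appears in the work of Burzoni, Riedel and Soner \cite{BRS}, where it comes from model uncertainty and the trades form a convex cone. We know of no earlier dual characterization of NFLVR for nonconvex cone constraints and general semimartingales.

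The classical proof uses convex combinations of strategies, the Krein-\v{S}mulian theorem and linear separation, none of which applies to our cone $A$. In their place we use pointwise minima of gains processes, an induction over credit lines, and a gain-loss inequality. We borrow three ideas. The study of growth rates through semimartingale characteristics follows Karatzas and Kardaras \cite{KK}. Taking minima and monotone limits of supersolutions goes back to \cite{Peng,HKM}. The convergence of the diffusion coefficients is obtained by adapting the truncation method of Boccardo and Murat \cite{BM}.

Section~\ref{sec:prelim} introduces the scalarizing functions and the market. Section~\ref{sec:gains} contains the estimates and limit results for gains processes. The main theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

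Let $(\Omega,\F,(\F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\F=\F_T$. We put $Y:=L^\infty$ and $K:=L^\infty_+$. Unless stated otherwise, $Y$ carries the Mackey topology, that is, the topology of uniform convergence on weakly compact subsets of $Y^*=L^1$. Cones contain $0$ and need not be convex. For $x^*\in Y^*$, $\alpha\ge0$ and a seminorm $\psi$, the \textbf{Bishop-Phelps type cone} of \cite{GKST} is
\[
C_\psi(x^*,\alpha):=\{y\in Y\mid x^*(y)\ge\alpha\psi(y)\}.
\]
The quantile function of a random variable $y$ is $q_y(s):=\inf\{a\mid P(y\le a)\ge s\}$.

\begin{definition}[Spectral function]
A \textbf{weight} is a nonincreasing function $\xi:(0,1)\to(0,\infty)$ with integral $1$. For $y$ bounded from below, put
\[
\varphi_\xi(y):=\int_0^1q_y(s)\xi(s)\,ds\in(-\infty,\infty].
\]
For $y\in Y$, put $\|y\|_\xi:=-\varphi_\xi(-|y|)$. Finally, let
\[
\Q_\xi:=\{Z\in L^1\mid \E[Zy]\ge\varphi_\xi(y)\text{ for all }y\in Y\}.
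\]
\end{definition}

Thus $-\varphi_\xi$ is a spectral risk measure \cite{Acerbi}, $\|\cdot\|_\xi$ is a Lorentz norm, and $\|y^-\|_\xi=\int_0^1q_y^-\xi\,ds$. We recall some standard properties.

\begin{lemma}\label{lem:spectral}
For any weight $\xi$, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] $\Q_\xi$ is a convex, weakly compact set of strictly positive probability densities, and $\varphi_\xi(y)=\min_{Z\in\Q_\xi}\E[Zy]$ for $y\in Y$.
\item[$2^\circ$] On $Y$, the function $\varphi_\xi$ is superlinear, continuous and strongly increasing, i.e., $\varphi_\xi(y+k)>\varphi_\xi(y)$ for $k\in K\setminus\{0\}$. Moreover, $\|\cdot\|_\xi$ is a continuous norm, and convergence in this norm implies convergence in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Testing $Z\in\Q_\xi$ with $\pm\one_E$ gives $\int_{1-P(E)}^1\xi\le\E[Z\one_E]\le\int_0^{P(E)}\xi$. Hence $Z>0$ and $\E Z=1$, and the closed convex set $\Q_\xi$ is uniformly integrable. Given $y$, there is a uniform random variable $U$ on $\Omega\times(0,1)$ with $y=q_y(U)$. By the Hardy-Littlewood inequality, $Z:=\E[\xi(U)\mid\F]$ belongs to $\Q_\xi$, and $\E[Zy]=\varphi_\xi(y)$. This proves $1^\circ$. Assertion $2^\circ$ follows, since $\|y\|_\xi=\max_{Z\in\Q_\xi}\E[Z|y|]$ and $1\in\Q_\xi$.
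\end{proof}

We turn to the market, and refer to \cite{JS,Protter} for stochastic calculus. Let $S$ be an $\R^d$-valued semimartingale. Let $\Gamma$ be a predictable set-valued process whose values are closed cones in $\R^d$.

\begin{definition}[Gains processes and arbitrage]
The set $\X$ of \textbf{admissible gains processes} consists of the integrals $X=H\cdot S$, with $X_0=0$, such that $H$ is predictable and $S$-integrable, $H\in\Gamma$, and $X$ is bounded from below by a constant. For the cone
\[
A:=\{y\in Y\mid y\le X_T\text{ for some }X\in\X\},
\]
we consider the conditions
\[
\text{(NA)}\quad A\cap K=\{0\},\qquad\qquad\text{(NFLVR)}\quad(\cl_{\|\cdot\|_\infty}A)\cap K=\{0\}.
\]
\end{definition}

Fix a probability measure $\hat P\sim P$ under which $\sum_i[S^i]_T$ is integrable. Under $\hat P$, by \cite[Sec.~II.2]{JS},
\[
S=S_0+S^c+x*(\mu-\nu)+b\cdot G,\qquad\langle S^c\rangle=c\cdot G,\qquad\nu(dt,dx)=F_t(dx)\,dG_t.
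\]
Here $\mu$ is the jump measure of $S$, the process $G$ is bounded, predictable and nondecreasing, and $\int|x|^2dF<\infty$. For predictable processes, ``a.e.'' refers to the finite measure $\hat P\otimes dG$. We write $hx$ for $h^\top x$ and $hch$ for $h^\top ch$. The space of \textbf{null portfolios} is
\[
N:=\{h\in\R^d\mid hb=0,\ ch=0,\ hx=0\text{ for $F$-a.e. }x\}.
\]
One has $H\cdot S=0$ if and only if $H\in N$ a.e. Our standing assumption is
\begin{equation}\tag{CL}
\Gamma+N\text{ is closed a.e.}
\end{equation}

\begin{remark}
Condition (CL) holds if no asset is redundant, that is, if $N=\{0\}$. It also holds for every $S$ if the values of $\Gamma$ are finite unions of polyhedral cones, as for cardinality constraints. Without (CL), the cone $A$ need not be closed. To see this, take a complete one-period market with three states and two risky assets, add a constant third asset, and let $\Gamma=\{h\mid h_1^2\le h_2h_3,\ h_2,h_3\ge0\}$. The gain of the portfolio $(1,0,0)$ lies in $(\cl A)\setminus A$.
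\end{remark}

Besides It\^o's and Tanaka's formulas and the section theorems, we use three known results.
\begin{itemize}
\item \emph{Measurable selection} \cite[Th.~III.22, III.23]{CV}. Let a subset of $(\Omega\times[0,T])\times\R^d$ be measurable for the product of the predictable and Borel $\sigma$-algebras. Up to a null set, its projection is predictable, and some sequence of predictable selections is dense in its nonempty sections. In particular, suprema of jointly measurable functions over the sections have predictable versions.
\item \emph{Integrability} \cite{CMS}. A predictable $H$ is $S$-integrable if and only if $(H\one_{\{|H|\le l\}})\cdot S$ converges in the semimartingale topology as $l\to\infty$. The limit is then $H\cdot S$.
\item \emph{Minimax} \cite{Sion}. If $\Q\subseteq L^1$ is convex and weakly compact and $B\subseteq Y$ is convex, both nonempty, then $\min_{Z\in\Q}\sup_{y\in B}\E[Zy]=\sup_{y\in B}\min_{Z\in\Q}\E[Zy]$.
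\end{itemize}
By (CL), the orthogonal projection of $\Gamma$ onto $N^\perp$ is a closed cone a.e. By measurable selection, it defines the same set $\X$. From now on we replace $\Gamma$ by this projection, so that
\begin{equation}\label{eq:reduced}
\Gamma\cap N=\{0\}.
\end{equation}

\section{Gains Processes under Nonconvex Constraints}\label{sec:gains}

In this section, probabilities and expectations are taken under $\hat P$, and we omit the hat. This does not affect $\X$, (NA) or (NFLVR).

\subsection{Local growth estimates}

At a fixed point $(\omega,t)$, a \textbf{pair} $(h,v)$ consists of $h\in\Gamma$ and a Borel function $v$ with $v(x)\le hx$ for $F$-a.e.\ $x$. It describes a portfolio of whose jump gain only the part $v$ is kept. Its drift and its quadratic variation rate are
\[
\beta(h,v):=hb-\int(hx-v)\,dF\in[-\infty,\infty),\qquad R(h,v):=hch+\int v^2dF.
\]
If $(h_n,v_n)$ are pairs with $h_n\to h$ and $v_n\to v$ $F$-a.e., then $(h,v)$ is a pair, and Fatou's lemma gives
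\begin{equation}\label{eq:usc}
\limsup_n\beta(h_n,v_n)\le\beta(h,v).
\end{equation}

\begin{lemma}\label{lem:drift}
Let $U=\theta\cdot S-I$ be bounded, where $I$ is adapted, c\`adl\`ag and nondecreasing, with $I_0=0$ and continuous part $I^c$. Suppose that $\Delta U=v(\Delta S)$, where $(\theta,v)$ is a predictable pair with $v(0)=0$. Then the canonical decomposition $U=M+B$ is given by
\[
M=\theta\cdot S^c+v*(\mu-\nu),\qquad B=\beta(\theta,v)\cdot G-I^c,
\]
and the compensator of $[U]$ is $R(\theta,v)\cdot G$.
\end{lemma}

\begin{proof}
The continuous martingale part of $U$ is $\theta\cdot S^c$ and its jumps are $v(\Delta S)$. This gives the statements on $M$ and $[U]$. We have $I=I^c+(\theta x-v)*\mu$. The process $\one_{\{|\theta|\le l\}}\cdot I$ is a difference of special semimartingales, hence locally integrable. Compensating it gives the formula for $dB$ on $\{|\theta|\le l\}$, and $l$ is arbitrary.
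\end{proof}

\begin{lemma}\label{lem:compact}
Assume {\rm(NA)}. Then, for a.e.\ $(\omega,t)$, the following assertions hold:
\begin{itemize}
\item[$1^\circ$] If $e\in\Gamma$, $ce=0$, $ex\ge0$ $F$-a.e., and $\int ex\,dF\le eb$, then $e=0$.
\item[$2^\circ$] Let $(h_n,v_n)$ be pairs and $a,C>0$. Suppose that $\beta(h_n,v_n)\ge a\,h_nch_n-C$ and that, $F$-a.e.,
\[
\liminf_n h_nx>-\infty\qquad\text{and}\qquad v_n(x)\le C+\log(1+|h_nx|).
\]
Then $(h_n)$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ Otherwise, select a predictable $H$ that is a unit vector with these properties on a non-null set and vanishes elsewhere. Then
\[
H\cdot S=(Hx)*\mu+\Big(Hb-\int Hx\,dF\Big)\cdot G
\]
is nondecreasing, so it vanishes by (NA). Hence $H\in N$ a.e., contrary to \eqref{eq:reduced}.

$2^\circ$ Suppose that $|h_n|\to\infty$ and $h_n/|h_n|\to e\in\Gamma$ along a subsequence. Then $ex\ge0$ $F$-a.e. From $h_nb\ge a\,h_nch_n-C$ we get $ce=0$. Dividing $\int(h_nx-v_n)\,dF\le h_nb+C$ by $|h_n|$ and using Fatou's lemma, we get $\int ex\,dF\le eb$. This contradicts $1^\circ$.
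\end{proof}

\begin{lemma}\label{lem:profit}
Assume {\rm(NFLVR)}. Let $X^n\in\X$ with $X^n\ge-a$ for a constant $a$. If $\sup_tX^n_t\to\infty$ in probability on an event $E$, then $P(E)=0$.
\end{lemma}

\begin{proof}
Otherwise, choose $n_k$ with $P(E\cap\{\sup_tX^{n_k}_t\le k\})\le2^{-k-1}P(E)$. Stop $X^{n_k}$ when it first reaches or exceeds $k$, and divide by $k$. This shows that $\one_{E'}-a/k\in A$ for all $k$, for one event $E'$ with $P(E')\ge P(E)/2$, contrary to (NFLVR).
\end{proof}

The next result bounds the drift of all strategies at once. Large negative jumps are allowed at the price of a deterministic penalty.

\begin{proposition}\label{prop:growth}
Assume {\rm(NFLVR)}. Then there exist
\begin{itemize}
\item stopping times $\tau_1\le\tau_2\le\dots\le T$ with $P(\tau_k<T)\to0$,
\item predictable processes $g_r\ge0$, $r=2,3,\dots$, with $\E(g_r\cdot G)_{\tau_k}<\infty$ for all $r$ and $k$,
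\item a function $\Psi(y)=\sum_{i\ge2}\Lambda_i\one_{\{y>i\}}$ with finite constants $\Lambda_i\ge(i+1)^2$,
\end{itemize}
such that, for a.e.\ $(\omega,t)$, every pair with $F$-essentially bounded $v\le2$ satisfies
\begin{equation}\label{eq:growth}
\beta(h,v)\le\frac{R(h,v)}{2r}+g_r+\int\Psi(-v)\,dF\qquad\text{for all }r\ge2.
\end{equation}
\end{proposition}

\begin{proof}
The function $w_r(y):=(y\wedge r)-(y\wedge r)^2/(2r)$ is nondecreasing, and $0\le y-w_r(y)\le y^2/(2r)$. Hence
\[
J_r(h):=\beta(h,w_r(hx))-\frac{hch}{2r}
\]
is finite and continuous in $h$. For integers $j\ge r$, consider the closed set $\Gamma_j:=\{h\in\Gamma\mid hx\ge-j\ F\text{-a.e.}\}$, and put $g_{r,j}:=\sup_{\Gamma_j}J_r\ge0$.

\emph{Step 1: $(g_{r,j}\cdot G)_T<\infty$ a.s.} By measurable selection, there are bounded predictable $H^n\in\Gamma_j$ with $0\le J_r(H^n)\uparrow g_{r,j}$ a.e. Put $\varepsilon:=1/(4j)$. The stochastic exponential $Z^n$ of $\varepsilon H^n\cdot S$ is strictly positive, and $Z^n-1\in\X$. For $y\ge-j$ and $\bar y:=y\wedge r$, we have
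\[
\frac{y}{1+\varepsilon y}\ge\frac{\bar y}{1+\varepsilon\bar y}\ge\bar y-2\varepsilon\bar y^2\ge w_r(y).
\]
By It\^o's formula, the drift of $1/Z^n$ with respect to $G$ is
\[
-\frac{\varepsilon}{Z^n_-}\Big[\beta\Big(H^n,\frac{H^nx}{1+\varepsilon H^nx}\Big)-\varepsilon H^ncH^n\Big]\le-\frac{\varepsilon}{Z^n_-}J_r(H^n).
\]
So $1/Z^n+\varepsilon(J_r(H^n)/Z^n_-)\cdot G$ is a nonnegative supermartingale starting at $1$. It follows that
\[
\E\big[(J_r(H^n)\cdot G)_T/\sup\nolimits_tZ^n_t\big]\le1/\varepsilon.
\]
Thus $\sup_tZ^n_t\to\infty$ in probability on $\{(g_{r,j}\cdot G)_T=\infty\}$, and this event is null by Lemma~\ref{lem:profit}.

The finite predictable process $g_{r,j}\cdot G$ is locally bounded. Choose stopping times $\tau_{k,r,j}\le T$ up to which it is bounded, with $P(\tau_{k,r,j}<T)\le2^{-k-r-j}$. Put $\tau_k:=\max_{l\le k}\inf_{r,j}\tau_{l,r,j}$. Then every $g_{r,j}$ is integrable on every $[0,\tau_k]$.

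\emph{Step 2: the penalty.} Fix $r$. We choose constants $\lambda_{r,j}\ge0$ for $j\ge r$ recursively, and we write
\[
g^j:=\sup_{h\in\Gamma_j}\Big\{J_r(h)-\sum_{i=r}^{j-1}\lambda_{r,i}F(hx<-i)\Big\}.
\]
Then $0\le g^j\le g^{j+1}\le g_{r,j+1}$. The supremum defining $g^{j+1}$ may be restricted to $\{h\in\Gamma_{j+1}\mid J_r(h)\ge0\}$, which is compact by Lemma~\ref{lem:compact} ($2^\circ$). The function being maximized is upper semicontinuous. As $\lambda_{r,j}\to\infty$, it is unchanged on $\Gamma_j$ and decreases to $-\infty$ elsewhere. Therefore $g^{j+1}\downarrow g^j$. By dominated convergence, we can choose $\lambda_{r,j}$ so that $\E((g^{j+1}-g^j)\cdot G)_{\tau_j}\le2^{-j}$. Then $g_r:=\sup_jg^j$ is integrable on every $[0,\tau_k]$.

Put $\Lambda_i:=(i+1)^2+\max_{2\le r\le i}\lambda_{r,i}$. Let $(h,v)$ be a pair as in the statement, where we may assume $R(h,v)<\infty$. Then $h\in\Gamma_j$ for some $j$, and $v-v^2/(2r)=w_r(v)\le w_r(hx)$. Hence
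\[
\beta(h,v)-\frac{R(h,v)}{2r}\le J_r(h)\le g_r+\sum_{i\ge r}\lambda_{r,i}F(hx<-i)\le g_r+\int\Psi(-v)\,dF.\qedhere
\]
\end{proof}

\subsection{Limit results}

In this subsection we assume (NFLVR) and fix the objects of Proposition~\ref{prop:growth}. For $X\in\X$, define the maximal loss and its cost by
\[
m(X):=\sup_tX_t^-,\qquad p(X):=\E\,\Psi(1+m(X))=\sum_{i\ge1}\Lambda_{i+1}P(m(X)>i).
\]
Since $\Psi(y)\ge y^2$ for $y>2$, we have
\begin{equation}\label{eq:cost}
\E\big[(1+m(X))^2\one_{\{m(X)>1\}}\big]\le p(X).
\end{equation}
We begin with an auxiliary result of Fatou type. It is important later that no common lower bound is required.

\begin{proposition}\label{prop:fatou}
Let $X^n\in\X$ with $\sum_np(X^n)<\infty$. Then there is $X\in\X$ with $X_T\ge1\wedge\liminf_nX^n_T$.
\end{proposition}

\begin{proof}
Write $X^n=H^n\cdot S$ and $p_n:=\sum_{j\ge n}p(X^j)$. By \eqref{eq:cost}, almost surely $m(X^n)\le1$ for all large $n$. Put
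\[
U:=1\wedge\liminf_nX^n,\qquad U':=1\wedge\liminf_nX^n_-,\qquad v(x):=\big(1\wedge\liminf_n(X^n_-+H^nx)\big)-U'.
\]
Then $U$ and $U'$ take values in $[-1,1]$ and $v(\Delta S)=U-U'$. So $|v|\le2$ holds $P\otimes\nu$-a.e. Let $\Sigma$ be the countable family of stopping times $s\wedge\tau_k$, where $s\in[0,T]$ is rational or $s=T$.

\emph{Step 1: minima.} For $l\ge n$, put
\[
U^{n,l}:=1\wedge\min_{n\le j\le l}X^j,\qquad v^{n,l}(x):=\big(1\wedge\min_{n\le j\le l}(X^j_-+H^jx)\big)-U^{n,l}_-.
\]
The iterated limits $\lim_n\lim_l$ of $U^{n,l}$, $U^{n,l}_-$ and $v^{n,l}$ are $U$, $U'$ and $v$. The measures involved are $\sigma$-finite, so we can choose a diagonal sequence $l=l_n$ with the same almost everywhere limits. Let $U^n$ be $U^{n,l_n}$ stopped at its first passage below $-1$, and let $v^n$ be $v^{n,l_n}$ up to that time and $0$ afterwards. Almost surely, no stopping occurs for large $n$. Thus
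\begin{equation}\label{eq:limits}
U^n_\sigma\to U_\sigma\ \text{a.s. for }\sigma\in\Sigma,\qquad U^n_-\to U'\ \text{a.e.},\qquad v^n\to v\ \ P\otimes\nu\text{-a.e.}
\end{equation}

For semimartingales $V,V'$, Tanaka's formula shows that
\[
\one_{\{V_-\le V'_-\}}\cdot V+\one_{\{V_->V'_-\}}\cdot V'-V\wedge V'
\]
is nondecreasing. By induction, $U^n=\theta^n\cdot S-I^n$ with $I^n$ nondecreasing. Up to the stopping time, $\theta^n$ is the integrand of a process attaining the minimum of the left limits, the constant $1$ having integrand $0$. Afterwards $\theta^n=0$. In particular, $\theta^n\in\Gamma$ and $v^n\le\theta^nx$. Moreover, $v^n\le2$, and $v^n$ is essentially bounded because $U^n$ is bounded.

Let $U^n=M^n+B^n$ be as in Lemma~\ref{lem:drift}. Put $\beta^n:=\beta(\theta^n,v^n)$, $R^n:=R(\theta^n,v^n)$ and $\chi^n:=\int\Psi(-v^n)\,dF$. A jump of $U^n$ smaller than $-2$ can occur only at the time of stopping. Together with \eqref{eq:growth}, this gives
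\begin{equation}\label{eq:Un}
dB^n\le\beta^ndG,\qquad(\beta^n)^+\le\frac{R^n}{2r}+g_r+\chi^n,\qquad\E(\chi^n\cdot G)_T\le p_n.
\end{equation}

\emph{Step 2: bounds.} Fix $\tau=\tau_k$. We have
\[
[U^n]=(1-U^n)^2-1+2(1-U^n_-)\cdot U^n,
\]
where $0\le1-U^n_-\le2$ up to the time of stopping. Also, $\E\sup_t(1-U^n_t)^2\le4+p_n$ by \eqref{eq:cost}. Using \eqref{eq:Un} with $r=4$, we obtain
\[
\E(R^n\cdot G)_\tau\le3+5p_n+\tfrac12\E(R^n\cdot G)_\tau+4\E(g_4\cdot G)_\tau.
\]
We apply this first with $\tau$ reduced so that $[U^n]_\tau$ is bounded, and then use monotone convergence. It follows that $\sup_n\E(R^n\cdot G)_\tau<\infty$. Hence, on $[0,\tau]$, the $M^n$ are martingales bounded in $L^2$. The expected total variation of $B^n$ is at most $2\E((\beta^n)^+\cdot G)_\tau-\E U^n_\tau$, so it is bounded as well. Since $r$ is arbitrary in \eqref{eq:Un} and $p_n\to0$, the sequence $((\beta^n)^+)$ is uniformly integrable on $[0,\tau]$.

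\emph{Step 3: the diffusion coefficients converge.} For $\delta>0$, the convex function $f(y):=\delta\sqrt{\delta^2+y^2}$ satisfies $|f'|\le\delta$, and $f''\ge1/3$ on $[-\delta,\delta]$. Apply It\^o's formula to $f(U^n-U^l)$ and drop the nonnegative jump terms. Step~2 gives
\[
\E\int_0^\tau\one_{\{|U^n_--U^l_-|\le\delta\}}\,|c^{1/2}(\theta^n-\theta^l)|^2\,dG\le C_k\delta,
\]
with $C_k$ independent of $n$, $l$ and $\delta$. By \eqref{eq:limits}, $(c^{1/2}\theta^n)$ is therefore a Cauchy sequence in measure. After passing to a subsequence, $c^{1/2}\theta^n\to c^{1/2}\theta$ a.e.\ for some predictable $\R^d$-valued $\theta$.

By Fatou's lemma, $\bar R:=\theta c\theta+\int v^2dF$ is integrable on every $[0,\tau_k]$. So $M:=\theta\cdot S^c+v*(\mu-\nu)$ is well defined. A bounded, a.e.\ convergent sequence in $L^2$ converges weakly, and $(c^{1/2}\theta,v)\mapsto M_\sigma$ is a bounded linear map between $L^2$ spaces. Hence $M^n_\sigma\to M_\sigma$ weakly in $L^2$ for all $\sigma\in\Sigma$.

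\emph{Step 4: the limit portfolio.} Put $\bar\beta:=\limsup_n\beta^n$. At a.e.\ point with $\bar\beta>-\infty$, take a subsequence along which $\beta^n\to\bar\beta$. By Lemma~\ref{lem:compact} ($2^\circ$), the $\theta^n$ have a cluster point along it. By \eqref{eq:usc} and measurable selection, there is a predictable $H\in\Gamma$ such that, a.e.\ on $\{\bar\beta>-\infty\}$, $(H,v)$ is a pair and
\[
c^{1/2}H=c^{1/2}\theta,\qquad\bar\beta\le\beta(H,v)\le\bar R/4+g_2.
\]
The last inequality is \eqref{eq:growth}. Now let $\sigma\in\Sigma$ and $E\in\F$. We integrate $U^n_\sigma\le M^n_\sigma+(\beta^n\cdot G)_\sigma$ over $E$ and use the reverse Fatou lemma, which is justified by Step~2. This yields
\[
\E[\one_EU_\sigma]\le\E\big[\one_E\big(M_\sigma+(\bar\beta\cdot G)_\sigma\big)\big].
\]
As $U\ge-1$, the process $\bar\beta$ is integrable on every $[0,\tau_k]$. In particular, $\bar\beta>-\infty$ a.e. The semimartingale $V:=M+\beta(H,v)\cdot G$ satisfies $V_\sigma\ge U_\sigma$ for all $\sigma\in\Sigma$. Therefore $V\ge-1$ and $V_T\ge U_T$.

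\emph{Step 5: integrability of $H$.} Put $V^l:=\one_{\{|H|\le l\}}\cdot V$ and $\tilde I^l:=(\one_{\{|H|\le l\}}(Hx-v))*\mu$. By the definition of $\beta$,
\[
(H\one_{\{|H|\le l\}})\cdot S=V^l+\tilde I^l.
\]
In particular, $|\Delta V^l|\le2$. As $l\to\infty$, we have $V^l\to V$ in the semimartingale topology and $\tilde I^l\uparrow\tilde I:=(Hx-v)*\mu$. Stop $V^l+\tilde I^l$ when $V^l$ falls below $-2$, which happens with probability tending to $0$. The stopped processes belong to $\X$ and are bounded from below by $-4$. Their terminal values tend to $\infty$ in probability on $\{\tilde I_T=\infty\}$. By Lemma~\ref{lem:profit}, $\tilde I_T<\infty$ a.s. Thus $\tilde I^l\to\tilde I$ in variation, $H$ is $S$-integrable, and $X:=H\cdot S=V+\tilde I\ge V$ has the required properties.
\end{proof}

A lower limit does not detect gains that occur on different events for different $n$. The next proposition controls these gains, and it is the main step towards separation.

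\begin{proposition}\label{prop:small}
Let $X^n\in\X$ satisfy $p(X^n)\to0$ and $(X^n_T)^-\to0$ in probability. Then $X^n_T\to0$ in probability.
\end{proposition}

\begin{proof}
By the subsequence principle, we may assume that $\sum_np(X^n)<\infty$ and $\liminf_nX^n_T\ge0$ a.s. Write $X^n=H^n\cdot S$.

\emph{Step 1: intermediate losses vanish.} We claim that $\liminf_nX^n\ge0$ up to an evanescent set. Otherwise, the optional section theorem gives $\varepsilon>0$ and a stopping time $\sigma$ such that $E:=\{\sigma\le T\}$ is not null and $\liminf_nX^n_\sigma<-\varepsilon$ on $E$. On $E$, let $j_n$ be the first $j\ge n$ with $X^j_\sigma<-\varepsilon$. Choose $l_n$ with $P(E\cap\{j_n>l_n\})\le2^{-n}$, and put
\[
\tilde X^n:=\sum_{j=n}^{l_n}\big(\one_{E\cap\{j_n=j\}}\one_{(\sigma,T]}\big)\cdot X^j.
\]
At most one summand is active on each path, and $m(\tilde X^n)\le\max_{n\le j\le l_n}m(X^j)$. Hence $\tilde X^n\in\X$ and $p(\tilde X^n)\to0$. Also, $\liminf_n\tilde X^n_T\ge\varepsilon\one_E$. Proposition~\ref{prop:fatou}, applied to a subsequence, now contradicts (NA).

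The same argument applies to $X^n_-$, with the predictable section theorem and the interval $[\sigma,T]$. Since $X^n=X^n_-+H^n\Delta S$, we conclude that, for a.e.\ $(\omega,t)$,
\begin{equation}\label{eq:nonneg}
\liminf_nX^n_-\ge0\qquad\text{and}\qquad\liminf_n(X^n_-+H^nx)\ge0\quad F\text{-a.e.}
\end{equation}

\emph{Step 2: a test function.} Fix $\varepsilon\in(0,1)$. For $\lambda\in\{1/2,1/3,\dots\}$, define $\delta>0$ by $\lambda\log(1+\varepsilon/\delta)=1$. Let $u(z):=\lambda\log(1+z/\delta)$ for $z\ge0$, and extend $u$ to $z<0$ by its second-order Taylor polynomial at $0$. Then $u$ is increasing, concave and of class $C^2$, with $u(0)=0$ and $u(\varepsilon)=1$. Choose $a,\ell>0$ with $u''\le-a$ on $(-\infty,\varepsilon]$ and $u'\le\ell$ on $[-1,\varepsilon]$. Fix an integer $r\ge\max\{2,\ell/a\}$.

Let $\rho_n$ be the first exit time of $X^n$ from $[-1,\varepsilon]$, and let $\hat X^n$ be $X^n\wedge\varepsilon$ stopped at $\rho_n$. On $[0,\rho_n]$, put $z_n:=X^n_-$, $y_n(x):=(H^nx)\wedge(\varepsilon-z_n)$, $\chi^n:=\int\Psi(-y_n)\,dF$ and
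\[
d^n:=\beta\big(u'(z_n)H^n,\ u(z_n+y_n)-u(z_n)\big)+\tfrac12u''(z_n)H^ncH^n.
\]
After $\rho_n$, put $\chi^n=d^n=0$. By It\^o's formula and Lemma~\ref{lem:drift}, $u(\hat X^n)-d^n\cdot G$ is a local martingale. Taylor's formula and \eqref{eq:growth} give, on $[0,\rho_n]$,
\begin{equation}\label{eq:dn}
d^n\le u'(z_n)\Big[\beta(H^n,y_n)-\frac{R(H^n,y_n)}{2r}\Big]\le\ell\,(g_r+\chi^n).
\end{equation}
As in \eqref{eq:Un}, $\E(\chi^n\cdot G)_T\le p(X^n)\to0$. Put $\gamma_\lambda:=\limsup_n(d^n)^+$. Each $u(\hat X^n)$ is bounded, so the reverse Fatou lemma yields
\[
\limsup_n\E\,u(\hat X^n_{\tau_k})\le\E(\gamma_\lambda\cdot G)_{\tau_k}.
\]
Moreover, $\E\,u(\hat X^n_{\tau_k})^-\to0$. On $\{m(X^n)\le1\}$ this follows from Step~1 and bounded convergence. On the complement it follows from \eqref{eq:cost}, since $u^-$ grows quadratically. Finally, $u(\hat X^n_{\tau_k})=1$ whenever $X^n_T>\varepsilon$, $m(X^n)\le1$ and $\tau_k=T$. Therefore
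\begin{equation}\label{eq:prob}
\limsup_nP(X^n_T>\varepsilon)\le P(\tau_k<T)+\E(\gamma_\lambda\cdot G)_{\tau_k}.
\end{equation}

\emph{Step 3: $\gamma_\lambda\le g_9$ and $\gamma_\lambda\to0$ a.e.\ as $\lambda\to0$.} Fix a point, outside the exceptional null sets, at which $\gamma_\lambda>0$. Take a subsequence with $0<d^n\to\gamma_\lambda$. By \eqref{eq:dn}, $\beta(H^n,y_n)\ge H^ncH^n/(2r)$. By \eqref{eq:nonneg} and Lemma~\ref{lem:compact} ($2^\circ$), we may assume that $z_n\to z\in[0,\varepsilon]$ and $H^n\to h\in\Gamma$, where $z+hx\ge0$ $F$-a.e. Put $e:=h/(z+\delta)\in\Gamma$. Then $ex>-1$ $F$-a.e., $u'(z)h=\lambda e$ and $u''(z)hch=-\lambda\,ece$. Hence \eqref{eq:usc} gives
\begin{equation}\label{eq:gamma}
0<\gamma_\lambda\le\beta\big(\lambda e,\ 1\wedge\lambda\log(1+ex)\big)-\frac\lambda2\,ece.
\end{equation}
In particular, $e$ belongs to the set
\[
\{e'\in\Gamma\mid e'x>-1\ F\text{-a.e.},\ \beta(e',\log(1+e'x))\ge\tfrac12e'ce'\}.
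\]
This set does not depend on $\lambda$, and it is bounded by Lemma~\ref{lem:compact} ($2^\circ$). Since \eqref{eq:gamma} implies $\gamma_\lambda\le\lambda\,eb$, we get $\gamma_\lambda\to0$.

For the upper bound, put $v:=2\wedge\lambda ex$. We have $\lambda\log(1+y)\le\log(1+\lambda y)$ for $y>-1$, and $\log(1+y)\le y-y^2/18$ for $-1<y\le2$. Thus $1\wedge\lambda\log(1+ex)\le v-v^2/18$. As $v>-1$, the penalty in \eqref{eq:growth} vanishes, and \eqref{eq:gamma} gives
\[
\gamma_\lambda\le\beta(\lambda e,v)-R(\lambda e,v)/18\le g_9.
\]

Now let $\lambda\to0$ in \eqref{eq:prob}, using dominated convergence, and then let $k\to\infty$. We obtain $P(X^n_T>\varepsilon)\to0$.
\end{proof}

The cost $p$ depends on the whole path, whereas the cone $A$ records only terminal values. An induction over credit lines closes this gap.

\begin{proposition}\label{prop:credit}
For every $\eta>0$ there are numbers $\delta_j>0$, $j\ge1$, such that every $X\in\X$ with
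\[
P(X_T<\tfrac12-j)\le\delta_j\qquad\text{for all }j\ge1
\]
satisfies $p(X)\le\eta$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:small}, for every $\varepsilon>0$ there is $\vartheta(\varepsilon)\in(0,\varepsilon]$ such that, for $X'\in\X$,
\begin{equation}\label{eq:modulus}
p(X')\le\vartheta(\varepsilon)\ \text{ and }\ P(X'_T<0)\le\vartheta(\varepsilon)\quad\Longrightarrow\quad P(X'_T\ge\tfrac12)\le\varepsilon.
\end{equation}
Choose $\eta_n>0$ and $\delta_n:=\vartheta(\eta_n/2)$ recursively so that
\[
\Lambda_{n+1}\eta_n\le2^{-n}\eta\qquad\text{and}\qquad\Lambda_{n-j+1}\eta_n\le2^{j-n}\delta_j\quad\text{for }1\le j<n.
\]
Let $X$ be as in the statement. It suffices to show that $P(m(X)>j)\le\eta_j$ for all $j\ge1$. This holds for all large $j$, because $X$ is bounded from below.

Suppose that it holds for all indices greater than $j$. Let $\sigma$ be the first passage time of $X$ below $-j$, and put $X':=\one_{(\sigma,T]}\cdot X$. Then $X'\ge X+j$ on $[\sigma,T]$. Hence $X'\in\X$ and
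\[
p(X')\le\sum_{i\ge1}\Lambda_{i+1}\eta_{i+j}\le\delta_j.
\]
Outside $\{X_T<\frac12-j\}$, we have $X'_T\ge\frac12\one_{\{m(X)>j\}}$. In particular, $P(X'_T<0)\le\delta_j$. Now \eqref{eq:modulus} gives
\[
P(m(X)>j)\le P(X'_T\ge\tfrac12)+\delta_j\le\eta_j,
\]
which completes the downward induction.
\end{proof}

\section{Nonlinear Cone Separation in Arbitrage Theory}\label{sec:main}

We return to the original measure $P$, and keep the functional $p$ defined under $\hat P$. Since $P\sim\hat P$, Propositions~\ref{prop:fatou} and \ref{prop:small} remain valid. So does Proposition~\ref{prop:credit}, with smaller numbers $\delta_j$.

\subsection{A gain-loss inequality}

\begin{proposition}\label{prop:gainloss}
Assume {\rm(CL)} and {\rm(NFLVR)}. Then there is a weight $\xi$ for which the following assertions hold:
\begin{itemize}
\item[$1^\circ$] $A$ is closed in $(Y,\|\cdot\|_\xi)$.
\item[$2^\circ$] There is a nondecreasing function $\kappa:(0,1)\to[0,\infty)$ such that
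\[
q_{X_T}(s)\le\kappa(s)\,\|X_T^-\|_\xi\qquad\text{for all }X\in\X\text{ and }s\in(0,1).
\]
\end{itemize}
\end{proposition}

\begin{proof}
For $\eta=1/k$, take numbers $\delta_{k,j}\in(0,1)$ as in Proposition~\ref{prop:credit}, decreasing in $j$. Then
\[
\xi:=\frac12+\sum_{k\ge1}\sum_{j\ge1}\frac{2^{-k-1}}{j(j+1)}\,\frac{\one_{(0,\delta_{k,j})}}{\delta_{k,j}}
\]
is a weight, and $\int_0^{\delta_{k,j}}\xi\ge2^{-k-1}/j$. On $\{X_T<\frac12-j\}$ we have $(X_T+\frac14)^-\ge j/4$. If this event has probability greater than $\delta_{k,j}$, it follows that $\|(X_T+\frac14)^-\|_\xi\ge2^{-k-3}$. Consequently, for sequences in $\X$,
\begin{equation}\label{eq:key}
\|(X^n_T+\tfrac14)^-\|_\xi\to0\quad\Longrightarrow\quad p(X^n)\to0.
\end{equation}

$1^\circ$ Let $y_n\in A$ and $y\in Y$ with $\|y_n-y\|_\xi\to0$. After scaling, $|y|\le1/4$. Choose $X^n\in\X$ with $y_n\le X^n_T$. Then $(X^n_T+\frac14)^-\le|y_n-y|$, so $p(X^n)\to0$. Along a subsequence, $\sum_np(X^n)<\infty$ and $y_n\to y$ a.s. Proposition~\ref{prop:fatou} gives $y\in A$.

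$2^\circ$ Let $\kappa(s)\in[0,\infty]$ be the infimum of the nonnegative constants for which the inequality holds. It is nondecreasing in $s$. If $\kappa(s)=\infty$, scaling gives $X^n\in\X$ with $q_{X^n_T}(s)=1$ and $\|(X^n_T)^-\|_\xi\to0$. By \eqref{eq:key} and Proposition~\ref{prop:small}, $X^n_T\to0$ in probability. This contradicts $P(X^n_T\ge1)\ge1-s$.
\end{proof}

\subsection{The fundamental theorem}

\begin{theorem}\label{th:main}
Let $S$ be an $\R^d$-valued semimartingale on $[0,T]$. Let $\Gamma$ be a predictable process of closed, not necessarily convex, cones satisfying {\rm(CL)}. Then the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] {\rm(NFLVR)} holds.
\item[$2^\circ$] $A\cap K=\{0\}$, and $A$ is closed in the Mackey topology.
\item[$3^\circ$] There is a weight $\zeta$ such that $\varphi_\zeta(X_T)<0$ for all $X\in\X$ with $X_T\ne0$.
\item[$4^\circ$] There is a convex set $\Q$ of probability measures equivalent to $P$, weakly compact in $L^1$, such that every $X\in\X$ is a supermartingale under at least one $Q\in\Q$.
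\item[$5^\circ$] There is a convex cone $D\subseteq Y$ satisfying \eqref{eq:sep} in the Mackey topology.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ\Longleftrightarrow2^\circ$ One direction follows from Proposition~\ref{prop:gainloss} ($1^\circ$) and the continuity of $\|\cdot\|_\xi$. The other holds because Mackey closed sets are norm closed.

$1^\circ\Longrightarrow3^\circ$ Take $\xi$ and $\kappa$ from Proposition~\ref{prop:gainloss}. Choose $a\in(0,1/2)$ so small that $\Xi:=\int_0^a\xi$ satisfies $1/\Xi\ge\kappa(1/2)+1$. Put
\[
\zeta_0:=\frac{\xi\,\one_{(0,a)}}{\Xi}+\frac1{2(1+\kappa)}.
\]
This function is positive, nonincreasing and integrable. Let $X\in\X$ with $X_T\ne0$, and write $q:=q_{X_T}$ and $\varrho:=\|X_T^-\|_\xi=\int_0^1q^-\xi$. By (NA), $\varrho>0$. We claim that
\[
\frac1\Xi\int_0^aq\,\xi\,ds\le-\varrho.
\]
If $q(a)\ge0$, then $q^-$ vanishes on $[a,1)$, and the left-hand side is at most $-\varrho/\Xi+\kappa(1/2)\varrho\le-\varrho$. If $q(a)<0$, then $q=-q^-$ on $(0,a)$. As $q^-$ is nonincreasing, its $\xi$-average over $(0,a)$ is at least its $\xi$-average over $(0,1)$, which is $\varrho$. This proves the claim. Since $q\le\kappa\varrho$, we obtain $\int_0^1q\,\zeta_0\le-\varrho+\varrho/2<0$. It remains to normalize $\zeta_0$.

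$3^\circ\Longrightarrow4^\circ$ Take the measures with densities in $\Q_\zeta$. Since $\varphi_\zeta\le0$ on $A$, Lemma~\ref{lem:spectral} and the minimax theorem show that
\begin{equation}\label{eq:minimax}
\text{for every convex }B\subseteq A\text{ there is }Z\in\Q_\zeta\text{ with }\E[Zy]\le0\text{ for all }y\in B.
\end{equation}
Fix $X\in\X$. The admissible processes $\alpha\cdot X$, with $\alpha\ge0$ bounded and predictable, form a convex subset of $\X$. Apply \eqref{eq:minimax} to the bounded claims dominated by their terminal values. By monotone convergence, the resulting measure $Q$ satisfies $\E_Q(\alpha\cdot X)_T\le0$ for all these processes. The choice $\alpha=\one_{(0,t]}$ shows that $X_t$ is $Q$-integrable. The choice $\alpha=\one_{E\cap\{X_s\le l\}}\one_{(s,t]}$, with $E\in\F_s$ and $l\to\infty$, gives the supermartingale inequality.

$4^\circ\Longrightarrow1^\circ$ The function $y\mapsto\min_{Q\in\Q}\E_Qy$ is norm continuous, nonpositive on $A$ and positive on $K\setminus\{0\}$.

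$3^\circ\Longrightarrow5^\circ$ Put $D:=\{y\in Y\mid\varphi_\zeta(y)\ge0\}$. By Lemma~\ref{lem:spectral}, $D$ is a convex cone with $K\setminus\{0\}\subseteq\intt D$. If $y\in D$ and $y\le X_T$ for some $X\in\X$, then $X_T=0$ by $3^\circ$. Strong monotonicity now gives $y=0$.

$5^\circ\Longrightarrow1^\circ$ Since $-1\in A$, we have $D\ne Y$, and so $0\notin\intt D$. Thus $\intt D$ is a norm open set that contains $K\setminus\{0\}$ and misses $A$.
\end{proof}

\begin{remark}[Convex case]
If $\Gamma$ has convex values, then $A$ is convex. In this case \eqref{eq:minimax} gives a single equivalent separating measure, as in \cite{DS94,DS98,Kab}. Those theorems are not used in our proof.
\end{remark}

\begin{remark}[Proper efficiency]
Consider the vector problem of maximizing over $A$ with respect to $K$. Since $A=A-K$ is a cone, $1^\circ$ says that $0$ is Benson properly efficient for the norm topology. Assertion $5^\circ$ says that $0$ is Henig properly efficient for the Mackey topology. By $3^\circ$, it is then the unique maximizer on $A$ of the strongly increasing scalarizing function $\varphi_\zeta$. These solution concepts are recalled, for minimization, in \cite[Sec.~2]{GKST}.
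\end{remark}

\subsection{Duality for the superhedging price}

The superhedging price of $y\in Y$ is
\[
\pi(y):=\inf\{a\in\R\mid y-a\in A\}.
\]
This is the Gerstewitz function \cite{GW} of the cone $A$ in the direction $1$, and it need not be convex. Let $\mathfrak S$ be the family of nonempty, convex, weakly compact sets $\Q$ of strictly positive probability densities such that $\min_{Z\in\Q}\E[Zy']\le0$ for all $y'\in A$.

\begin{theorem}\label{th:dual}
Assume {\rm(CL)} and {\rm(NFLVR)}. For every $y\in Y$, the infimum defining $\pi(y)$ is finite and attained, and
\[
\pi(y)=\sup_{\Q\in\mathfrak S}\ \min_{Z\in\Q}\E[Zy].
\]
\end{theorem}

\begin{proof}
The inequality ``$\ge$'' is immediate, and $\Q_\zeta\in\mathfrak S$ for the weight $\zeta$ of Theorem~\ref{th:main}. Also $\pi(y)\le\|y\|_\infty$. So $\pi(y)$ is finite, and the infimum is attained because $A$ is closed.

After a translation, it remains to find for each $y\notin A$ some $\Q\in\mathfrak S$ with $\min_{Z\in\Q}\E[Zy]>0$. By Proposition~\ref{prop:gainloss}, the $\|\cdot\|_\xi$-distance $\varepsilon$ from $y$ to $A$ is positive. The set
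\[
\mathcal B:=\{Z\in L^1_+\mid\E[Z|w|]\le\|w\|_\xi\text{ for all }w\in Y\}
\]
is convex, closed and uniformly integrable, and $\|w^+\|_\xi=\max_{Z\in\mathcal B}\E[Zw]$ for $w\in Y$.

Let $y'\in A$. For all $t\ge0$ we have $y\wedge ty'\in A$, and hence $\|(y-ty')^+\|_\xi\ge\varepsilon$. By the minimax theorem, there is one $Z\in\mathcal B$ with $\E[Z(y-ty')]\ge\varepsilon$ for all $t\ge0$. That is, $\E[Zy]\ge\varepsilon$ and $\E[Zy']\le0$. Put
\[
\Q':=\{Z/\E Z\mid Z\in\mathcal B,\ \E[Zy]\ge\varepsilon\}.
\]
Here $\varepsilon/\|y\|_\infty\le\E Z\le1$, so $\Q'$ is convex and weakly compact. The function $w\mapsto\min_{Z\in\Q'}\E[Zw]$ is at least $\varepsilon$ at $y$ and nonpositive on $A$. For small $t>0$, the set $\Q:=(1-t)\Q'+t\Q_\zeta$ has the required properties.
\end{proof}

\subsection{Separation by Bishop-Phelps type cones}

We say that the market is in \textbf{finite discrete time} if $T$ is an integer, $\F_t=\F_{\lfloor t\rfloor}$ and $S_t=S_{\lfloor t\rfloor}$. For $t=1,\dots,T$, the space $N_t$ then consists of the vectors $h$ with $P(h\Delta S_t=0\mid\F_{t-1})=1$.

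\begin{theorem}\label{th:discrete}
For a market in finite discrete time satisfying {\rm(CL)}, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] {\rm(NA)} holds.
\item[$2^\circ$] There is a random variable $w$ with $0<w\le1$ such that $\E_{\hat P}[wX_T^+]\le\E_{\hat P}[X_T^-]$ for all $X\in\X$.
\item[$3^\circ$] There are $x^*\in L^1$ and a continuous weighted $L^1$ norm $\psi$ on $Y$ such that
\[
x^*(y)-\psi(y)<0<x^*(k)-\psi(k)\qquad\text{for all }y\in A\setminus\{0\},\ k\in K\setminus\{0\}.
\]
\end{itemize}
In this case, $D=C_\psi(x^*,1)$ satisfies \eqref{eq:sep}.
\end{theorem}

\begin{proof}
$1^\circ\Longrightarrow2^\circ$ By Lemma~\ref{lem:compact} ($1^\circ$), almost surely every $h\in\Gamma_t\setminus\{0\}$ satisfies $P(h\Delta S_t<0\mid\F_{t-1})>0$. Starting from $P^T:=\hat P$, we define equivalent measures $P^t$ backwards, each with bounded density with respect to $\hat P$. Given $P^t$, compactness of the unit sphere of $\Gamma_t$ yields a finite $\F_{t-1}$-measurable $\ell_t\ge1$ with
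\begin{equation}\label{eq:onestep}
\E_{P^t}[(h\Delta S_t)^+\mid\F_{t-1}]\le\ell_t\,\E_{P^t}[(h\Delta S_t)^-\mid\F_{t-1}]\qquad\text{for all }h\in\Gamma_t.
\end{equation}
Let $dP^{t-1}$ be proportional to $\ell_t^{-1}dP^t$. The density $dP^0/dP^t$ is $\F_{t-1}$-measurable, so all inequalities \eqref{eq:onestep} hold under $P^0$. With $L:=\ell_1\cdots\ell_T$, the measure $dP^0$ is proportional to $L^{-1}d\hat P$.

Fix $X\in\X$. Let $a_t:=\ell_t$ on $\{\Delta X_t<0\}$ and $a_t:=1$ elsewhere. Define a probability measure $Q$ by
\[
\frac{dQ}{dP^0}:=\prod_{t=1}^T\frac{a_t}{\E_{P^0}[a_t\mid\F_{t-1}]}\in[L^{-1},L].
\]
By \eqref{eq:onestep}, the increments of $X$ are conditionally $Q$-integrable with nonpositive conditional means. Since $X$ is bounded from below, $\E_QX_T\le0$. The bounds on the density now give $2^\circ$ with $w:=L^{-2}$.

$2^\circ\Longrightarrow3^\circ$ Put $x^*(y):=\E_{\hat P}[(1+w/2)y]$ and $\psi(y):=\E_{\hat P}[(1-w/2)|y|]$. Then
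\[
x^*(y)-\psi(y)=\E_{\hat P}[wy^+]-2\E_{\hat P}[y^-],
\]
which is positive on $K\setminus\{0\}$. For $y\in A$, assertion $2^\circ$ gives $\E_{\hat P}[wy^+]\le\E_{\hat P}[y^-]$. If $y\ne0$, this forces $y^-\ne0$, and the expression is negative.

The implication $3^\circ\Longrightarrow1^\circ$ and the last statement are immediate.
\end{proof}

\begin{remark}
Assertion $2^\circ$ is a gain-loss bound in the spirit of Bernardo and Ledoit \cite{BL}, with a random ratio. The norm $\psi$ is an analogue of the weighted $\ell_1$ norm that represents the positive cone of $\ell_2$ in \cite[Sec.~2]{GKST}.
\end{remark}

In continuous time, the spectral cones of Theorem~\ref{th:main} cannot in general be replaced by cones of Bishop-Phelps type.

\begin{theorem}\label{th:brownian}
Let $W$ be a Brownian motion on $[0,1]$ with its augmented natural filtration, and let
\[
S_t:=(t+W_t,\ t-W_t),\qquad\Gamma:=\{h\in\R^2_+\mid h_1h_2=0\}.
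\]
Then {\rm(CL)} and {\rm(NFLVR)} hold. However, there are no $x^*\in L^1$ and no seminorm $\psi$ on $Y$, continuous or not, with $x^*>\psi$ on $K\setminus\{0\}$ and $x^*\le\psi$ on $A$.
\end{theorem}

\begin{proof}
Here $N=\{0\}$, so (CL) holds. Every $X\in\X$ satisfies $dX=\theta\,dW+|\theta|\,dt$ for some $\theta$. Let $Z$ be the terminal value of the stochastic exponential of $-\operatorname{sgn}(\theta)\cdot W$. By Girsanov's theorem, $\E[ZX_1]\le0$. Since $\E Z^{-1}\le\mathrm e$, the Cauchy-Schwarz inequality gives $\E[Z\one_E]\ge P(E)^2/\mathrm e$ for every event $E$. Therefore $X_1\ge\one_E-\delta$ implies $\delta\ge P(E)^2/\mathrm e$. This proves (NFLVR).

Let $r_n$ be the Rademacher functions on $[0,1]$, and put $W^n:=r_n\cdot W$. Each $W^n$ is a Brownian motion, and the variables $W^n_1$ are independent. A nonnegative position in $t+W^n_t$ is allowed by $\Gamma$: one holds the first asset when $r_n=1$ and the second when $r_n=-1$. Let $\Phi$ be the standard normal distribution function and let $a>0$. By It\^o's formula, the bounded process
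\[
X^n_t:=\Phi(-a)-\Phi\Big(\frac{-a-t-W^n_t}{\sqrt{1-t}}\Big)
\]
is the gains process of such a position. Its terminal value is $\Phi(-a)-\one_{E_n}\in A$, where $E_n:=\{W^n_1<-a-1\}$.

Suppose that $x^*$ and $\psi$ exist. The triangle inequality and $\psi(\one_{E_n})\le x^*(\one_{E_n})$ give
\[
0\ge x^*(X^n_1)-\psi(X^n_1)\ge\Phi(-a)\big(x^*(1)-\psi(1)\big)-2x^*(\one_{E_n}).
\]
The events $E_n$ are independent and $x^*\in L^1$, so $x^*(\one_{E_n})\to\Phi(-a-1)\,x^*(1)$. Hence
\[
0<x^*(1)-\psi(1)\le2x^*(1)\,\frac{\Phi(-a-1)}{\Phi(-a)}.
\]
The right-hand side tends to $0$ as $a\to\infty$, a contradiction.
\end{proof}

The case $\psi=0$ shows in particular that this market has no equivalent separating measure.

\section{Conclusions}\label{sec:concl}

For finitely many semimartingales and closed cone constraints satisfying (CL), the fundamental theorem of asset pricing holds without convexity once the separating measure is replaced by a spectral function. In the language of vector optimization, the condition $(\cl A)\cap K=\{0\}$ alone yields strict nonlinear separation for this class of cones. Bishop-Phelps type cones suffice in finite discrete time, but not in all continuous-time markets.

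We have not characterized the continuous-time markets that admit Bishop-Phelps type separation. Our proofs also use the cone property of $\Gamma$, and Lemma~\ref{lem:compact} uses that the number of assets is finite. Nonconic constraints and nonconvex transaction costs remain to be studied.

\end{document}
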